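\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Datt}{\mathbb{D}_{\mathrm{att}}}
\newcommand{\Dbd}{\mathbb{D}_{\mathrm{bd}}}
\newcommand{\wh}{\widehat}

\title{On the Square-Root Rate of Revenue Maximization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curve of a pricing algorithm records how much revenue it loses, under
one fixed valuation distribution, as its sample grows. \citet{hkmv} proved that, for
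one item and one buyer, the best decay that can be guaranteed is roughly $1/\sqrt n$
when an optimal price exists, and exactly $o(1/\sqrt n)$ when values are bounded.
We give a short, self-contained proof of this theorem. The proof also yields the
exact rate $o(1/\sqrt n)$ whenever an optimal price exists, which closes the gap
that was left for unbounded values.

The original lower bound follows a random path through an infinite tree of carefully
tuned instances. Ours adds two atoms to an arbitrary distribution and applies the
Baire category theorem. In the upper bound, a finite partition of the prices replaces
both the analysis of the set of optimal prices and a localized Bernstein inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who does not know the distribution of a buyer's value can learn a price from
past valuations. How quickly does the lost revenue vanish as data accumulate? The
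PAC theory of auctions \citep{cr,hmr} answers this question against an adversary
who picks a new distribution for every sample size. \citet{hkmv}, henceforth HKMV,
asked what happens when the distribution stays fixed. Their central theorem
identifies a rate of about $1/\sqrt n$, and each of its two directions has its own
difficulty.
\begin{enumerate}
\item (Lower Bound) One distribution has to defeat the algorithm at infinitely many
sample sizes, while the usual pair of hard distributions defeats it at a single scale.
\item (Upper Bound) Uniform convergence gives $O(1/\sqrt n)$ for bounded values, and
matching the lower bound requires $o(1/\sqrt n)$.
\end{enumerate}
This paper handles both difficulties by short arguments. We begin with the model.

\subsection{Learning Curves}

A valuation distribution $\D$ is a Borel probability measure on $\R_+=[0,\infty)$.
The revenue of a price $p$, the optimal revenue and the revenue gap of $p$ are
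\[
\rev_\D(p)=p\,\D([p,\infty)),\qquad
\opt_\D=\sup_{p\ge0}\rev_\D(p),\qquad
\Delta_\D(p)=\opt_\D-\rev_\D(p).
\]
An algorithm is a sequence of measurable, possibly randomized, maps
$t_n:\R_+^n\to\R_+$. Empirical Revenue Maximization (ERM) posts a best price for
the empirical distribution $\wh\D_n$ of the sample.

\begin{defn}[Learning Curve]
If $\opt_\D<\infty$, the learning curve of $(t_n)$ under $\D$ is the sequence
$\epsilon_n(t_n,\D)=\E[\Delta_\D(t_n(S))]$, where $S\sim\D^n$.
\end{defn}

A \emph{rate} is a positive function $R$ with $R(n)\to0$. A class of distributions is
\emph{universally learnable at rate $R$} if some algorithm satisfies
$\epsilon_n(t_n,\D)\le CR(cn)$ for all $n$ and all $\D$ in the class, where $C,c>0$
may depend on $\D$. Let $\Datt$ be the class of distributions whose optimal revenue
is attained at a finite price, and let $\Dbd\subset\Datt$ be the class of
distributions with bounded support.

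\subsection{Main Results}

Our goal is the following statement, which comprises both theorems of Result~III
in HKMV.

\begin{thm}[Square-Root Rates; HKMV]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] $\Datt$ is universally learnable at every rate $R(n)\in\omega(n^{-1/2})$.
\item[(b)] The learning curve of ERM is $o(n^{-1/2})$ under every $\D\in\Dbd$.
\item[(c)] For every rate $R(n)\in o(n^{-1/2})$ and every algorithm, some
distribution $\D$ on $[0,1]$ has $\epsilon_n(t_n,\D)\ge R(n)$ for infinitely many $n$.
\end{enumerate}
\end{thm}

We deduce it from two stronger results.

\paragraph{Result I} Hard distributions are typical in the sense of Baire category.

\begin{thm}[Lower Bound]\label{thm:lower}
Fix an algorithm and a rate $R(n)\in o(n^{-1/2})$. In the space of distributions on
$[0,1]$ with the total variation metric, those satisfying
$\limsup_{n}\epsilon_n(t_n,\D)/R(n)=\infty$ form a dense $G_\delta$ set.
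\end{thm}

\paragraph{Result II} One algorithm matches this bound on all of $\Datt$. It
maximizes the empirical revenue of $p$ minus the penalty $n^{-1/4}\lceil p\rceil$,
and we call it Penalized ERM.

\begin{thm}[Upper Bound]\label{thm:upper}
The learning curve of Penalized ERM is $o(n^{-1/2})$ under every $\D\in\Datt$.
The learning curve of ERM is $o(n^{-1/2})$ under every $\D\in\Dbd$.
\end{thm}

Theorem~\ref{thm:lower} implies (c), and Theorem~\ref{thm:upper} contains (b). It also
implies (a), because for Penalized ERM the ratio $\epsilon_n/R(n)$ tends to zero and
is therefore bounded. For $\Datt$, HKMV left the optimal rate between $o(n^{-1/2})$
and $\omega(n^{-1/2})$. Theorem~\ref{thm:upper} shows that their lower bound is the
correct one.

\subsection{Technical Overview}

\subsubsection{Lower Bound Construction}
HKMV nest infinitely many coin problems in one distribution. Each must survive all
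later ones, which calls for a gadget that is robust to perturbation and a recursive
choice of locations, masses, biases and sample sizes. A random choice of the coins
and the reverse Fatou lemma then produce the hard distribution.

We analyze only one coin problem. Take any distribution and an optimal price $b$ for
it. Mix in a little mass, split between $b$ and a point $a$ just below $b$. The
split has no effect on the revenue of prices up to $a$, and the best revenue above
$a$ is an affine function of it. Some split makes the two sides tie, and near that
split the seller has to estimate the bias of a coin. So every open set of
distributions has a PAC lower bound of order $1/\sqrt n$. Failing at a given sample
size is an open condition, so the Baire category theorem supplies a distribution that
fails infinitely often. The different scales need no coordination.

\subsubsection{Algorithmic Construction and Analysis}
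To prove (b), HKMV show that nearly optimal prices are close to optimal ones, both in
distance and in probability mass, and then invoke a localized Bernstein inequality
from empirical process theory. We use neither step. We cut the price range into
finitely many small cells. Because there are finitely many, with high probability the
algorithm lands in a cell where the supremum of the revenue is $\opt_\D$. There it
loses at most the oscillation of the estimation error within the cell, which we bound
by a fourth-moment computation. For unbounded values, the penalty keeps the output in
a bounded range. The ceiling makes the penalty constant on every cell, so it costs
nothing in this comparison.

\subsection{Takeaways and Open Questions}
When the class of distributions is complete and the expected gap is continuous, a PAC
lower bound that holds on every open set rules out all faster universal rates. Our
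two tools, the category argument and the penalty, also recover the consistency,
arbitrarily slow and nearly exponential rate theorems of HKMV
(Appendix~\ref{app}). We do not address regular or monotone hazard rate
distributions. Adding atoms leaves these classes, so they would need a different
local perturbation.

\subsection{Related Work}

\paragraph{Revenue Maximization.} The model and Theorem~\ref{thm:main} are due to
HKMV, whose proof is the only earlier one we know. Creating a near tie with a small
atom below the optimal price, and reducing to a coin, is their idea. What we add is a
version that works around an arbitrary distribution. Reduction to two hypotheses is
the method of \citet{lecam}, used for pricing by \citet{hmr}. Our penalty is a form of
structural risk minimization \citep{vapnik}. It is close to the structural ERM that
HKMV use for discrete supports, which favors low prices by a margin linear in the price.

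\paragraph{Learning Curves.} Lower bounds for a fixed distribution were developed by
\citet{al} and \citet{bhmvy}, among others. The rate $o(n^{-1/2})$ also arises in
agnostic classification \citep{hx,hm}. In stochastic optimization, \citet{shapiro}
described the role of multiple optimizers in first-order asymptotics, and \citet{yy}
show that ties cause a local minimax regret of order $n^{-1/2}$ in linear problems.

\paragraph{Classical Tools.} Our category step is the condensation of singularities
of \citet{bs}. Category arguments have long been used in statistics
\citep{freedman,pvz}, and \citet{fraysse} compares minimax rates with rates that are
generic in the sense of prevalence. Lemma~\ref{lem:osc} is a form of the asymptotic
equicontinuity of the empirical process, and proving such statements with fourth
moments is standard \citep{billingsley}. We include a full proof.

\section{Roadmap}
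Section~\ref{sec:facts} lists the facts we use without proof.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and Section~\ref{sec:upper}
proves Theorem~\ref{thm:upper}. These two sections are independent of each other and
of the appendix.

\section{Standard Facts}\label{sec:facts}

\paragraph{Total Variation.} Let $\tv(P,Q)=\sup_A|P(A)-Q(A)|$. Then
$|\E_Pf-\E_Qf|\le\tv(P,Q)$ for every $[0,1]$-valued $f$, and
$\tv(P^n,Q^n)\le n\,\tv(P,Q)$. Under $\tv$, the probability measures on a measurable
space form a complete metric space. We write $\delta_x$ for the point mass at $x$.

\paragraph{Baire Category Theorem.} In a complete metric space, a countable
intersection of dense open sets is dense.

\paragraph{DKW Inequality \citep{dkw,massart}.} For $n$ independent samples from any
$\D$, let $K=\sup_p|\wh\D_n([p,\infty))-\D([p,\infty))|$. Then for all $x>0$,
\begin{equation}\label{eq:dkw}
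\Pr[K>x]\le2e^{-2nx^2},\qquad\text{and hence}\qquad
\E[K^4]\le\int_0^\infty 8x^3e^{-2nx^2}\,dx=\frac1{n^2}.
\end{equation}
In particular, $\E[K]\le1/\sqrt n$.

\paragraph{Optimal Prices.} The function $p\mapsto\D([p,\infty))$ is non-increasing
and left-continuous, so $\rev_\D$ is upper semicontinuous. If $\D$ is supported on
$[0,H]$, then $\rev_\D$ vanishes above $H$ and so attains its maximum in $[0,H]$.
This is the inclusion $\Dbd\subset\Datt$.

\section{Universal Lower Bound for Bounded Support}\label{sec:lower}

\subsection{Lower Bound for Coin Testing}

\begin{lem}[Two Coins]\label{lem:coin}
Let $\theta\in(0,1)$, $n\ge1$ and $\gamma=\theta(1-\theta)/(2\sqrt n)$. Then
\[
\tv\big(\Ber(\theta+\gamma)^n,\Ber(\theta-\gamma)^n\big)\le\tfrac12 .
\]
\end{lem}

\begin{proof}
Let $\ell$ be the likelihood ratio of $\Ber(\theta\pm\gamma)^n$ to $\Ber(\theta)^n$.
Under $\Ber(\theta)^n$ we have $\E[\ell]=1$ and, by independence,
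$\E[\ell^2]=\big(1+\frac{\gamma^2}{\theta(1-\theta)}\big)^n\le e^{1/16}<\frac54$.
So each of the two laws is at distance
$\frac12\E|\ell-1|\le\frac12(\E[\ell^2]-1)^{1/2}\le\frac14$ from $\Ber(\theta)^n$.
\end{proof}

\subsection{Uniform Lower Bound in Every Neighborhood}

\begin{lem}[Local Lower Bound]\label{lem:local}
For every distribution $P$ on $[0,1]$ and every $\alpha\in(0,1)$, there is $c>0$ with
the following property. For every $n\ge1$ and every $t_n$, some distribution $\D$ on
$[0,1]$ satisfies $\tv(\D,P)\le\alpha$ and $\epsilon_n(t_n,\D)\ge c/\sqrt n$.
\end{lem}

\begin{proof}
Let $b\in(0,1]$ be an optimal price for $P$ (if $\opt_P=0$, take $b=1$), and put
$r=(1-\alpha)\opt_P$. Fix $a\in(0,b)$ so close to $b$ that $\frac ab(r+\alpha b)>r$.
For $s\in[0,1]$, let
\[
\D_s=(1-\alpha)P+\alpha\big((1-s)\delta_a+s\delta_b\big).
\]
Every $\D_s$ is within distance $\alpha$ of $P$.

\paragraph{Finding a Tie}
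Under $\D_s$, a price $p>a$ earns at most $r+\alpha bs$, with equality at $p=b$.
A price $p\le a$ earns $(1-\alpha)\rev_P(p)+\alpha p$, which does not depend on $s$.
Let $L$ be the supremum of this expression over $p\le a$. Since
$\rev_P(a)\ge\frac ab\rev_P(b)$,
\[
r<\tfrac ab(r+\alpha b)\le L\le r+\alpha a<r+\alpha b .
\]
Thus $L=r+\alpha b\theta$ for some $\theta\in(0,1)$, and for every $s$,
\begin{equation}\label{eq:tie}
\sup_{p>a}\rev_{\D_s}(p)-\sup_{p\le a}\rev_{\D_s}(p)=\alpha b\,(s-\theta).
\end{equation}
None of $a,b,\theta$ depends on $n$ or on $t_n$.

\paragraph{Reduction to a Coin}
Take $\gamma$ as in Lemma~\ref{lem:coin}, and let $\pi_\pm$ be the probability that
$t_n$ posts a price above $a$ under $\D_{\theta\pm\gamma}$. One flip of a $\Ber(s)$
coin generates a sample from $\D_s$ without knowledge of $s$: with probability
$1-\alpha$ draw from $P$, and otherwise output $b$ on heads and $a$ on tails. So
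Lemma~\ref{lem:coin} gives $\pi_+-\pi_-\le\frac12$. By \eqref{eq:tie}, prices $p\le a$
have gap at least $\alpha b\gamma$ under $\D_{\theta+\gamma}$, and so do prices $p>a$
under $\D_{\theta-\gamma}$. Therefore
\[
\epsilon_n(t_n,\D_{\theta+\gamma})+\epsilon_n(t_n,\D_{\theta-\gamma})
\ge\alpha b\gamma\,(1-\pi_++\pi_-)\ge\alpha b\gamma/2 .
\]
One of these two distributions satisfies the claim with
$c=\alpha b\,\theta(1-\theta)/8$.
\end{proof}

\subsection{From Uniform to Universal}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P,Q$ be distributions on $[0,1]$. For every $p\ge0$ we have
$|\rev_P(p)-\rev_Q(p)|\le\tv(P,Q)$, and so $|\Delta_P(p)-\Delta_Q(p)|\le2\tv(P,Q)$.
Gaps lie in $[0,1]$ and the laws of the samples differ by at most $n\,\tv(P,Q)$, so
\[
|\epsilon_n(t_n,P)-\epsilon_n(t_n,Q)|\le(n+2)\,\tv(P,Q).
\]
Hence, for every $k\in\N$, the set
\begin{equation}\label{eq:Gk}
G_k=\{\D:\ \epsilon_n(t_n,\D)>kR(n)\text{ for some }n\ge k\}
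\end{equation}
is open. It is also dense. Indeed, given $P$ and $\alpha$, take $c$ from
Lemma~\ref{lem:local} and choose $n\ge k$ with $kR(n)<c/\sqrt n$. The lemma then gives
a member of $G_k$ within distance $\alpha$ of $P$. By the Baire category theorem,
$\bigcap_kG_k$ is a dense $G_\delta$ set. It consists exactly of the $\D$ with
$\limsup_n\epsilon_n(t_n,\D)/R(n)=\infty$.
\end{proof}

\section{Universal Upper Bound for Bounded and Unbounded Support}\label{sec:upper}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{center}The Algorithm of Theorem~\ref{thm:upper}\end{center}
\begin{enumerate}
\item \textbf{Input}: a sample $S\sim\D^n$ and a parameter $\lambda\ge0$.
\item The candidate prices are the values in $S$ and the integers in $[0,\max S]$.
\item \textbf{return} a candidate $\wh t_n$ that maximizes
$\rev_{\wh\D_n}(p)-\lambda\lceil p\rceil$.
\end{enumerate}
\end{minipage}}
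\end{center}

ERM is the case $\lambda=0$, and Penalized ERM is the case $\lambda=n^{-1/4}$. The
output maximizes the objective over all $p\ge0$. Indeed, a price above $\max S$ is no
better than $0$, and any other price can be rounded up to the nearest candidate
without changing its ceiling or its number of sales.

\paragraph{Notation.} Fix $\D$, and write $\Delta=\Delta_\D$ and $\nu=\wh\D_n-\D$. The
estimation error at price $p$ is
$Z(p)=\rev_{\wh\D_n}(p)-\rev_\D(p)=p\,\nu([p,\infty))$, so $|Z(p)|\le pK$. The
maximality of $\wh t_n$ says that
\begin{equation}\label{eq:basic}
\Delta(\wh t_n)\le\Delta(p)+Z(\wh t_n)-Z(p)
-\lambda\big(\lceil\wh t_n\rceil-\lceil p\rceil\big)\qquad\text{for all }p\ge0.
\end{equation}

\paragraph{Tool I} The penalty keeps the output bounded and nearly optimal. This tool
is needed only for unbounded support.

\begin{lem}[Bounded Output]\label{lem:confine}
Let $p^*>0$ be an optimal price, $H=\lceil p^*\rceil$ and $\lambda>0$. If
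$K\le\lambda/(4H)$, then $\wh t_n\le H$ and $\Delta(\wh t_n)\le2H\lambda$.
\end{lem}

\begin{proof}
Put $j=\lceil\wh t_n\rceil$. Taking $p=p^*$ in \eqref{eq:basic} gives
\[
0\le\Delta(\wh t_n)\le\lambda\Big(\frac{j+H}{4H}-(j-H)\Big).
\]
The right side decreases in $j$, is negative at $j=H+1$, and is at most $2H\lambda$
at $j=0$.
\end{proof}

\paragraph{Tool II} The empirical error varies little within intervals of small mass,
however many such intervals there are. For an interval $I$, let
$W_I=\sup\{|\nu([p,q))|:p,q\in I,\ p\le q\}$.

\begin{lem}[Small Oscillations]\label{lem:osc}
For every finite family of disjoint intervals $I$, each with $\D(I)\le\eta$,
\[
\sqrt n\;\E\big[\max\nolimits_IW_I\big]\le4\,(\eta+1/n)^{1/4}.
\]
\end{lem}

\begin{proof}
Fix $I$ with $\D(I)>0$; otherwise $W_I=0$ almost surely. Let $N$ count the samples in
$I$, and let $\mu=n\D(I)$. Given $N$, these samples are independent draws from
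$\D'=\D(\cdot\mid I)$. Let $\wh\D'$ be their empirical distribution and $K'$ their
DKW statistic, with $\wh\D'=\D'$ and $K'=0$ if $N=0$. For $J=[p,q)\subseteq I$,
\[
n\,\nu(J)=N\big(\wh\D'(J)-\D'(J)\big)+(N-\mu)\D'(J),
\qquad\text{so}\qquad nW_I\le2NK'+|N-\mu| .
\]
By \eqref{eq:dkw}, $\E[(NK')^4\mid N]\le N^2$. As $N$ is binomial,
$\E[N^2]\le\mu^2+\mu$ and $\E[(N-\mu)^4]\le3\mu^2+\mu$. Using
$(x+y)^4\le8(x^4+y^4)$, we get
\[
n^4\,\E[W_I^4]\le8(16+3)(\mu^2+\mu)\le4^4n^2\,\D(I)\,(\eta+1/n).
\]
Summing over $I$ gives $n^2\,\E[\max_IW_I^4]\le4^4(\eta+1/n)$, and Jensen's
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\opt_\D>0$. In both cases of the theorem there is an integer $H\ge1$,
depending only on $\D$, such that on the event $E_n=\{K\le n^{-1/4}/(4H)\}$,
\begin{equation}\label{eq:rough}
\wh t_n\le H\qquad\text{and}\qquad\Delta(\wh t_n)\le2Hn^{-1/4}.
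\end{equation}
For Penalized ERM this is Lemma~\ref{lem:confine}. For ERM, let $H$ bound the support;
then \eqref{eq:basic} at an optimal price gives $\Delta(\wh t_n)\le2HK$. By
\eqref{eq:dkw}, $E_n$ fails with probability at most $2e^{-\sqrt n/(8H^2)}$.

\paragraph{The Cells}
Fix $\eta\in(0,1)$. Cut $[0,H]$ at the integers, at the multiples of $\eta$, and at
the quantiles $\min\{x:\D([0,x])\ge i\eta\}$ for integers $1\le i<1/\eta$, ignoring
points above $H$. The \emph{cells} are the individual cut points and the open
intervals between consecutive ones. Every open cell has length and mass at most
$\eta$, and $\lceil p\rceil$ is constant on every cell. Let $W$ be the maximum of
$W_I$ over the cells. Since $W_I=0$ for a single point, Lemma~\ref{lem:osc} applied to
the open cells bounds $\E[W]$.

Call a cell $I$ \emph{good} if $\inf_{p\in I}\Delta(p)=0$. There are finitely many
cells, so $\Delta$ is bounded away from zero on the union of the other cells. By
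\eqref{eq:rough}, for all large $n$, on $E_n$ the price $\wh t_n$ lies in a good cell $I$.

\paragraph{The Gap Inside a Good Cell}
For $p\in I$ the penalty in \eqref{eq:basic} cancels, and
\[
Z(\wh t_n)-Z(p)=(\wh t_n-p)\,\nu([\wh t_n,\infty))
+p\,\big(\nu([\wh t_n,\infty))-\nu([p,\infty))\big)\le\eta K+HW.
\]
Taking the infimum over $p\in I$ in \eqref{eq:basic} gives
$\Delta(\wh t_n)\le\eta K+HW$. Outside $E_n$ the gap is at most $\opt_\D$. Hence, for
all large $n$,
\[
\sqrt n\;\epsilon_n(\wh t_n,\D)\le\eta+4H(\eta+1/n)^{1/4}
+2\,\opt_\D\sqrt n\,e^{-\sqrt n/(8H^2)} .
\]
Letting $n\to\infty$ and then $\eta\to0$ proves the theorem.
\end{proof}

\appendix

\section{The Remaining Rates}\label{app}

We prove here the other theorems of HKMV, their Results I, II and IV. None of them is
needed for Theorem~\ref{thm:main}. The first three proofs reuse the tools above. The
last two are essentially those of HKMV and are included for completeness.

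\subsection{Bayes Consistency}
\emph{Penalized ERM satisfies $\E[\rev_\D(\wh t_n)]\to\opt_\D$ for every $\D$, even if
$\opt_\D=\infty$.}

\smallskip
The event $K\le\lambda=n^{-1/4}$ has probability tending to one. On it, for each fixed $p$,
\[
\rev_\D(\wh t_n)\ge\rev_{\wh\D_n}(\wh t_n)-\lambda\lceil\wh t_n\rceil
\ge\rev_{\wh\D_n}(p)-\lambda\lceil p\rceil\ge\rev_\D(p)-2\lambda\lceil p\rceil .
\]
Revenue is nonnegative, so $\liminf_n\E[\rev_\D(\wh t_n)]\ge\rev_\D(p)$ for every $p$.
\qed

\subsection{Arbitrarily Slow Rates}
\emph{For every algorithm and every rate $R$, some $\D$ on the nonnegative integers has
$\opt_\D\le2$ and $\limsup_n\epsilon_n(t_n,\D)/R(n)=\infty$.}

\smallskip
As a supremum of continuous functions, $\D\mapsto\opt_\D$ is lower semicontinuous in
total variation. So the space $X$ of distributions on the nonnegative integers with
$\opt_\D\le2$ is complete. The expected revenue $V_n(\D)=\E[\rev_\D(t_n)]$ is
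continuous on $X$, because
\[
|V_n(Q)-V_n(P)|\le2n\,\tv(P,Q)+\E_{S\sim P^n}\big|\rev_Q(t_n(S))-\rev_P(t_n(S))\big|,
\]
and the last term tends to zero as $Q\to P$ by dominated convergence. Thus
$\epsilon_n$ is lower semicontinuous, and the sets $G_k$ defined by \eqref{eq:Gk} are
open in $X$.

The finitely supported $P$ with $\opt_P<2$ are dense in $X$: cap the value at a large
integer and mix in a little of $\delta_0$. Given such a $P$, choose $n\ge k$ with
$kR(n)<2-\opt_P$. For large integers $M$, the distribution
$Q_M=(1-\frac2M)P+\frac2M\delta_M$ has optimal revenue exactly $2$. As $M\to\infty$ we
have $Q_M\to P$ and $\epsilon_n(t_n,Q_M)\to2-V_n(P)>kR(n)$. So $G_k$ is dense, and any
member of $\bigcap_kG_k$, which is nonempty by the Baire category theorem, works. \qed

\subsection{Near Exponential Rates}
\emph{Let $g(n)\to\infty$ with $g(n)\in o(n)$. With $\lambda=(g(n)/n)^{1/4}$, the
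algorithm of Section~\ref{sec:upper} has learning curve $O(e^{-g(n)})$ under every
$\D\in\Datt$ with closed and discrete support.}

\smallskip
Take $H$ as in Lemma~\ref{lem:confine}. The interval $[0,H]$ contains finitely many
integers and support points, and $\lambda\to0$. So for large $n$ the lemma forces
$\Delta(\wh t_n)=0$ whenever $K\le\lambda/(4H)$. By \eqref{eq:dkw},
$\epsilon_n\le2\,\opt_\D\,e^{-\sqrt{ng(n)}/(8H^2)}=O(e^{-g(n)})$. \qed

\subsection{Inconsistency of ERM}
\emph{The learning curve of ERM does not tend to zero for some $\D\in\Datt$ with closed
and discrete support.}

\smallskip
Let $\D$ be supported on $\{4^k:k\ge0\}$, with $\D([4^k,\infty))=4^{-k}/2$ for $k\ge1$.
The price $1$ earns $1$, and higher prices earn at most $1/2$. For $n=4^k$, some sample
is at least $4n$ with probability $1-(1-\frac1{8n})^n\ge1-e^{-1/8}$. The price $4n$
then has empirical revenue at least $4$, so ERM posts a price above $1$. \qed

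\subsection{Finite Support}
\emph{The optimal universal rate for finitely supported distributions is exponential.}

\smallskip
Let $H$ bound the support. The output of ERM lies in a fixed finite set and satisfies
$\Delta(\wh t_n)\le2HK$. A nonzero gap therefore requires $K$ to exceed a positive
constant, which is exponentially unlikely by \eqref{eq:dkw}. Conversely, suppose that
$t_n$ posts a price above $1$ with probability $\pi$ on the sample $(1,\dots,1)$. Its
expected gaps under $\delta_1$ and $\frac13\delta_1+\frac23\delta_3$ sum to at least
$\pi+3^{-n}(1-\pi)\ge3^{-n}$. So one of these two learning curves is at least
$3^{-n}/2$ infinitely often. \qed

\end{document}
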